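# Trek-Width Characterizes Tractable Amortized Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

An inference network is trained to map data simulated from a generative model to samples from the posterior. Its structure can be derived from the model's graph by variable elimination, but the resulting factors may be exponentially expensive to compute. We determine which graphs can be inverted cheaply. The answer is given by a parameter that we call *trek-width*: the rank-width of the generic covariance matrix of the observations in the linear Gaussian model on the graph. It is at most one more than the width reached by variable elimination, and it can equal one while every faithful inverse has arbitrarily large in-degree. For a graph of trek-width $k$ and variables with $d$ states, we prove that (a) every model has an accurate inference network of size $d^{O(k)}$ times a polynomial, and (b) if decoding sparse linear codes is exponentially hard, then for large $k$ and $d$ some model on the same graph needs size $d^{\Omega(k/\log k)}$, whatever the architecture and training time. Under this hypothesis, a class of graphs has polynomial-size inference networks exactly when its trek-width is bounded.

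## 1 Introduction

When many data sets are analyzed with one generative model $p(\mathbf x,\mathbf z)$, it pays to build a single artefact $q(\mathbf z\mid\mathbf x)$ that approximates all of their posteriors. Such *inference networks* serve as encoders in variational autoencoders (Kingma and Welling, 2014) and as proposals for fixed models (Stuhlmüller et al., 2013; Paige and Wood, 2016). If the model is a Bayesian network (BN), one would like to derive the inference network from its graph.

Webb et al. (2018) pose this as a problem of graph inversion. Their algorithm, NaMI, simulates variable elimination to obtain a *faithful* inverse, one that asserts no independence missing from the model. Van Oostrum et al. (2022) give conditions for faithfulness, and Habermann et al. (2026) use inversion to automate architectures for multilevel models. Faithfulness ensures that the posterior can be represented by factors of unlimited capacity. It leaves open how much capacity is needed, and hence on which graphs amortized inference can be made to work.

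For classical inference the corresponding question has a standard answer. Small treewidth suffices, and under complexity assumptions it is necessary (Chandrasekaran et al., 2008; Kwisthout et al., 2010; Marx, 2010). These lower bounds concern exact answers or worst-case evidence, and with worst-case evidence a single observation already makes approximation NP-hard (Dagum and Luby, 1993). An inference network has an easier task, since it needs to be accurate only on average over data from the model and may be trained for arbitrarily long. One-way functions show that this task is still hard on *some* graphs (Impagliazzo and Luby, 1989; Pareek and Risteski, 2022). To our knowledge, the graphs on which it is hard have not been characterized.

In this paper, we give such a characterization. It replaces d-separation by the *trek separation* of Sullivant et al. (2010), which was introduced to describe low-rank submatrices of Gaussian covariance matrices. Decomposing the observations recursively along trek separators gives a width parameter in the sense of Oum and Seymour (2006).

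Our inverse is a divide-and-conquer sequential Monte Carlo sampler (Lindsten et al., 2017; Kuntz et al., 2021) that runs on this decomposition. The new ingredients are its intermediate targets and an error bound that depends only on the graph and the number of states. Our lower bound combines the flow embeddings of Marx (2010) with a masking technique from cryptography (Applebaum et al., 2007).

Our contributions are:

i) an inversion algorithm whose cost is exponential only in the trek-width (Theorem 1);

ii) inference networks of similar size that have explicit densities and nearly optimize both standard training objectives (Theorem 2); and

iii) a conditional lower bound for every graph of large trek-width, whose exponent matches up to a logarithmic factor (Theorem 3).

## 2 Method

### 2.1 General idea

A *structure* $\mathcal G$ is a directed acyclic graph on a set $V$ of $n$ nodes, divided into observed nodes $X\neq\emptyset$ and latent nodes $Z$. We do not restrict the degrees, and observed nodes may have children. A *$d$-state model* on $\mathcal G$, with $d\ge2$, gives each node a mechanism
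$$y_v=f_v(y_{\mathrm{Pa}(v)},u_v)\in[d].$$
The seeds $u_v$ are independent uniform bit strings, and we write $\nu$ for the law of any collection of them. The $f_v$ are Boolean circuits of total size $s$. Probability tables of finite precision are a special case. We put $\mathbf x=y_X$ and $\mathbf z=y_Z$.

**Definition 1.** An *inference network* is a Boolean circuit that maps $\mathbf x$ and fair random bits to a value of $\mathbf z$, with law $q(\mathbf z\mid\mathbf x)$. Its *size* counts gates, inputs and outputs. Its *error* is
$$\mathbb E_{p(\mathbf x)}\,\mathrm{TV}\big(q(\cdot\mid\mathbf x),p(\cdot\mid\mathbf x)\big)=\mathrm{TV}\big(p(\mathbf x)q(\mathbf z\mid\mathbf x),\,p(\mathbf x,\mathbf z)\big).$$

The circuit may depend on the model in any way. Up to polynomial overhead, the definition covers every finite-precision architecture, including those with auxiliary variables or iterative refinement, with size measured by the cost of drawing one sample.

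Variable elimination cuts a graph at sets that make the two sides conditionally independent. We use cuts that only limit the information shared by two groups of observations.

**Definition 2** (after Sullivant et al., 2010). A *trek* from $a\in X$ to $b\in X$ is a pair of directed paths, its *legs*, that start at a common latent node, its *top*, and end at $a$ and $b$ respectively. Every node of a leg except the last is latent. A pair of sets $(C,C')$ *t-separates* $A$ from $B$ if every trek from $A$ to $B$ meets $C$ in its first leg or $C'$ in its second. For $A\subseteq X$, let $\lambda(A)$ be the least value of $|C|+|C'|$ over pairs that t-separate $A$ from $X\setminus A$.

**Definition 3.** A *decomposition* of $\mathcal G$ is a rooted binary tree whose leaves are the observed nodes. Write $A_t$ for the set of leaves below a tree node $t$. The *width* of the decomposition is $\max_t\lambda(A_t)$. The *trek-width* of $\mathcal G$ is the least width of a decomposition.

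There is an algebraic reading of this definition. Delete the edges leaving observed nodes, and let $\Sigma$ be the covariance of a generic linear Gaussian model on the remaining graph. By Theorem 2.8 of Sullivant et al. (2010), $\lambda(A)=\operatorname{rank}\Sigma_{A,X\setminus A}$. Our proofs use only the combinatorial definition.

**Proposition 1.**

(a) If each latent node has at most $w$ latent parents in an inverse produced by NaMI, the trek-width is at most $w+1$.

(b) If the skeleton of $\mathcal G$, without moralization, has treewidth $w$, the trek-width is at most $2w+2$.

(c) For each $m\ge2$ there is a structure of in-degree two and trek-width one for which every faithful inverse has a node with at least $m$ latent parents.

The structure in (c) is an $m\times m$ latent grid with edges directed right and down. Latent roots $r_1,\dots,r_m$ feed the respective nodes of its first column, and each $r_i$ has its own observed child $x_i$. The bottom right corner has an observed child $x_0$. Every trek between distinct observed nodes has $x_0$ as one end, so $\lambda\le1$. The rest of the proof is in Appendix A.

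### 2.2 Obtaining an inverse from a decomposition

We first assign a set of mechanisms to each group of observations. For $U\subseteq V$, let $\mathrm{in}(U)$ be the set of latent nodes outside $U$ that have a child in $U$, and put
$$h(U,A)=|\mathrm{in}(U)|+|A\setminus U|.$$
A *cut* for $A\subseteq X$ is a pair of disjoint sets $U,U'\subseteq V$. Its *cost* is $h(U,A)+h(U',X\setminus A)$. The two sets need not cover $V$. The nodes in neither may form an arbitrarily complicated circuit with many inputs from both sides.

**Lemma 1.** The least cost of a cut for $A$ is $\lambda(A)$, and $\lambda$ is symmetric and submodular. There are optimal cuts $(U_A,U'_A)$, each computable in polynomial time, such that
$$A\subseteq B\implies U_A\subseteq U_B,\qquad A\cap B=\emptyset\implies U_A\subseteq U'_B.$$

Given a decomposition, write $(U_t,U'_t)$ for this cut for $A_t$. At the root, use instead the cut $(V,\emptyset)$, which has cost zero. The sets $U_t$ grow towards the root, and they are disjoint on disjoint subtrees.

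Now fix the data $\mathbf x$. A *configuration* of $U$ is a pair $\xi=(c,u)$ consisting of values $c\in[d]^{\mathrm{in}(U)}$ and seeds $u$ for the nodes of $U$. To *run* $\xi$, evaluate the mechanisms of $U$ in topological order, reading observed parents from $\mathbf x$ and parents in $\mathrm{in}(U)$ from $c$. Set $\chi_U(\xi)=1$ if each observed $a\in U$ outputs $x_a$, and $\chi_U(\xi)=0$ otherwise.

For $U_0\subseteq U$, the *restriction* $\xi|U_0$ consists of the seeds of $U_0$ and the values that $\mathrm{in}(U_0)$ takes in $c$ or in the run. Its run agrees with that of $\xi$ on $U_0$, so restrictions compose.

> **Algorithm 1: Inversion along trek separators**
>
> **Input:** a model, a decomposition, data $\mathbf x$, and a number of trials $M$.
>
> For each tree node $t$, children before parents, build a finite measure $\hat\gamma_t$ on configurations of $U_t$, with total mass $|\hat\gamma_t|$:
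>
> 1. Set $\hat\gamma_t=0$ and $\omega_t=d^{|\mathrm{in}(U_t)|}\prod_{r\in\mathrm{ch}(t)}|\hat\gamma_r|$.
> 2. If $\omega_t>0$, perform $M$ independent trials:
>    - Draw $\xi_r$ from $\hat\gamma_r/|\hat\gamma_r|$ for each child $r$.
>    - Form $\xi$ from the seeds in the $\xi_r$, fresh seeds for the rest of $U_t$, and uniform values for $\mathrm{in}(U_t)$.
>    - Run $\xi$. If $\chi_{U_t}(\xi)=1$ and $\xi|U_r=\xi_r$ for each child $r$, add mass $\omega_t/M$ at $\xi$.
>
> **Output:** the estimate $\hat p(\mathbf x)=|\hat\gamma_{\rm root}|$, and the latent values in the run of a draw from $\hat\gamma_{\rm root}/\hat p(\mathbf x)$. If $\hat p(\mathbf x)=0$, use arbitrary seeds.

On the grid example, take the decomposition that joins $x_1,\dots,x_m$ one at a time and $x_0$ last. The algorithm first conditions the roots $r_i$ on their own measurements. Only at the last step does it simulate the grid, rejecting on $x_0$. It never sums over the grid's variables.

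**Theorem 1.** Given a decomposition of width at most $k$, where $k\ge1$, and $0<\varepsilon<1$, let $M=\lceil n^2d^{3k}/\varepsilon^2\rceil$. For every $d$-state model, Algorithm 1 has error at most $\varepsilon$, and
$$\sum_{\mathbf x}\mathbb E\,|\hat p(\mathbf x)-p(\mathbf x)|\le2\varepsilon. \tag{1}$$
Its running time, and its size as an inference network, are $d^{3k}\,\mathrm{poly}(n,s,\log d,1/\varepsilon)$.

The proof is in Appendix B. It needs no mixing or positivity condition, although $p(\mathbf x)$ may be exponentially small for every $\mathbf x$. If the trek-width is at most $k$, a decomposition of width at most $3k+1$ can be found in time $2^{O(k)}\mathrm{poly}(n)$ (Lemma 2). The whole construction therefore takes polynomial time for bounded trek-width.

### 2.3 Using the inverse

The usual training objectives require a density. Call an inference network *autoregressive* if
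$$q(\mathbf z\mid\mathbf x)=\prod_iq_i(z_i\mid\mathbf x,z_{<i}),$$
where deterministic circuits, included in the size, compute the probabilities $q_i$. For data drawn from the model, the excess loss in inference compilation and the gap in the evidence lower bound are
$$\Delta_{\rm IC}=\mathbb E_{p(\mathbf x)}\mathrm{KL}\big(p(\cdot\mid\mathbf x)\,\|\,q(\cdot\mid\mathbf x)\big),\qquad\Delta_{\rm ELBO}=\mathbb E_{p(\mathbf x)}\mathrm{KL}\big(q(\cdot\mid\mathbf x)\,\|\,p(\cdot\mid\mathbf x)\big).$$

**Theorem 2.** Let $\mathcal G$ have trek-width at most $k$, where $k\geq 1$. Every $d$-state model on $\mathcal G$ has an autoregressive inference network of size $d^{3k+1}\mathrm{poly}(n,s,\log d,1/\varepsilon)$ with $\Delta_{\rm IC}\le\varepsilon$. If $p_{\min}=\min p(\mathbf x,\mathbf z)>0$, we can also ensure $\Delta_{\rm ELBO}\le\varepsilon$, at the cost of a further factor polynomial in $\log(1/p_{\min})$.

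This network samples the latents in a topological order of the model, as NaMI's reverse mode does. Its factors may have very many parents and still be cheap to compute.

## 3 Limits of inversion

### 3.1 Hardness hypothesis

If $\mathrm{NP}\subseteq\mathrm{P/poly}$, every model has a polynomial-size inference network, because witnesses can be sampled almost uniformly with an NP oracle (Jerrum et al., 1986). An unconditional superpolynomial lower bound would therefore separate these classes. We assume instead that some linear codes are exponentially hard to decode.

**Hypothesis D.** There is $\delta>0$ such that, for all large $N$, there are

- a matrix $H$ over $\mathbb F_2$ with $N$ columns, at most $N$ rows, and no zero row or column, and
- a random $e\in\mathbb F_2^N$ with independent coordinates, each a function of $O(1)$ fair bits,

for which no randomized circuit of size at most $2^{\delta N}$ maps $He$ to an $e'$ with $\mathrm{TV}\big((He,e'),(He,e)\big)\le1/3$.

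**Hypothesis SD.** Hypothesis D holds with matrices that have $O(N)$ nonzero entries.

These follow from the exponential, fixed-matrix forms of the assumptions on learning parity with noise (Blum et al., 1993) and its sparse variant (Alekhnovich, 2003; Applebaum et al., 2017). Those forms say that, for suitable codes of constant rate below capacity, noisy codewords cannot be distinguished from uniform strings by circuits of size $2^{\Omega(N)}$. To see the implication, take $H=[\,G\mid I\,]$ for a generator matrix $G$, and let $e$ consist of the message and the noise. A sampler as above explains a noisy codeword by low-weight noise with probability at least $2/3-o(1)$. A uniform string has such an explanation with probability $o(1)$.

### 3.2 Every graph of large trek-width is hard

**Theorem 3.** Assume Hypothesis D, respectively SD. There are constants $c,C,k_0>0$ such that every structure with $n$ nodes and trek-width $k\ge k_0$ carries $d$-state models for which each inference network of error at most $1/4$ has at least the following size.

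| Number of states | Under D | Under SD |
|---|---|---|
| (a) any power of two $d\ge n^C$ | $d^{\,c\sqrt k/\log k}$ | $d^{\,ck/\log k}$ |
| (b) $d=2^{32}$ | $2^{ck^{1/10}}$ | $2^{ck^{1/5}}$ |

The models have $s=\mathrm{poly}(n,\log d)$ and $\log(1/p_{\min})=O(n\log(nd))$.

The proof is in Appendix C. The network's designer is given the model in full, so the bound concerns computation and not the difficulty of learning the mechanisms. It applies even to graphs of in-degree two, whose probability tables have polynomial size.

**Corollary 1.** Assume Hypothesis D. For any class of structures, the following are equivalent.

1. The class has bounded trek-width.
2. Its models have inference networks of error at most $1/4$ and size $\mathrm{poly}(n,s,d)$.
3. Its models have autoregressive networks with $\Delta_{\rm IC}\le\varepsilon$ and size $\mathrm{poly}(n,s,d,1/\varepsilon)$.
4. Its strictly positive models have autoregressive networks with $\Delta_{\rm ELBO}\le\varepsilon$ and size $\mathrm{poly}(n,s,d,1/\varepsilon,\log(1/p_{\min}))$.

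*Proof.* Theorems 1 and 2 show that the first statement implies the others. By Pinsker's inequality with $\varepsilon=1/10$, each of the others gives networks of error at most $1/4$ and size $d^{O(1)}$ for the models of Theorem 3(a). This bounds $\sqrt k/\log k$, and hence $k$. ∎

## 4 Discussion

We have shown that, under a hypothesis on decoding, trek-width plays the role for amortized inference that treewidth plays for exact inference. The two differ because simulation is cheap and typical evidence tolerates additive error. In particular, Proposition 1(b) shows that the cliques created by moralization are never by themselves an obstacle to amortized inference.

The upper bounds concern discrete variables and data drawn from the model. If the data instead have a law bounded by $\rho\,p(\mathbf x)$, the error grows by at most a factor $\rho$, but no guarantee is made for arbitrary evidence. Our networks are constructed explicitly, and we do not show that gradient descent finds comparable ones.

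On the side of lower bounds, a logarithmic gap remains in the exponent under Hypothesis SD, as it does in Marx's bound for treewidth. For a fixed alphabet the gap in the exponent is polynomial, and the case of binary variables is open.

## A Trek separation and trek-width

### A.1 Proof of Lemma 1

We first show that cuts and separators correspond. Given a cut $(U,U')$, put $C=\mathrm{in}(U)\cup(A\setminus U)$, and define $C'$ likewise from $U'$ and $X\setminus A$. Following a leg backwards shows that a leg which ends in $A$ and avoids $C$ lies in $U$. The same holds on the other side. An unblocked trek would thus have its top in $U\cap U'=\emptyset$, so $(C,C')$ t-separates.

Conversely, let $(C,C')$ t-separate. Let $U$ be the set of nodes from which there is a directed path to $A$, possibly of length zero, that avoids $C$ and is latent except at its end. Define $U'$ likewise. A node of $U\cap U'$ would be the top of an unblocked trek, so the sets are disjoint. Moreover $\mathrm{in}(U)\cup(A\setminus U)\subseteq C$, and similarly for $U'$. The least cost is therefore $\lambda(A)$, and symmetry is immediate.

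Next we prove submodularity. Writing $\mathrm{Pa}_Z(U)$ for the latent parents of nodes in $U$, we have
$$h(U,A)=|U\cup\mathrm{Pa}_Z(U)\cup A|-|U|.$$
This is a coverage function minus a modular function, so it is submodular in the pair $(U,A)$. Given cuts $(U,U')$ for $A$ and $(Y,Y')$ for $B$, their *meet* $(U\cap Y,\,U'\cup Y')$ is a cut for $A\cap B$. Their *join* $(U\cup Y,\,U'\cap Y')$ is a cut for $A\cup B$. The total cost of the meet and join is at most that of the original cuts. Hence $\lambda$ is submodular.

Finally we construct the nested cuts. Taking $A=B$ shows that the optimal cuts for $A$ are closed under meets. Let $(U_A,U'_A)$ be the meet of them all. In the coordinates $(U,V\setminus U')$, it is the least minimizer of a submodular function on a lattice of sets, so it is computable in polynomial time (Grötschel et al., 1988).

Let $A\subseteq B$, and let $(Y,Y')$ be any optimal cut for $B$. Its meet and join with $(U_A,U'_A)$ are cuts for $A$ and $B$ of total cost at most $\lambda(A)+\lambda(B)$. Both are therefore optimal, and minimality gives $U_A\subseteq Y$. This proves the first inclusion. For the second, use $A\subseteq X\setminus B$ and the optimal cut $(U'_B,U_B)$ for $X\setminus B$. ∎

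### A.2 Well-linked sets

A set $W\subseteq X$ is *well-linked* if $\lambda(A)\ge\min(|W\cap A|,|W\setminus A|)$ for all $A\subseteq X$. The function $\lambda$ is integer-valued, symmetric and submodular, with $\lambda(\emptyset)=0$ and $\lambda(\{a\})\le1$. Oum and Seymour (2006) prove the following for the branch-width of any such function.

**Lemma 2** (Oum and Seymour). If the trek-width exceeds $w$, there is a well-linked set of size $w$. If it is at most $k$, a decomposition of width at most $3k+1$ can be found with $2^{O(k)}\mathrm{poly}(n)$ evaluations of $\lambda$ and other operations.

### A.3 Proof of Proposition 1

(a) Let $\mathcal M$ be the moral graph restricted to $Z$. NaMI gives an elimination order of $\mathcal M$ of width at most $w$, and so a tree decomposition with bags of size at most $w+1$. Attach each $v\in V$ as a leaf to a bag containing the clique $(\{v\}\cup\mathrm{Pa}(v))\cap Z$. Copy bags as needed to keep the degrees at most three.

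Each tree edge partitions $V$ into sets $U,U'$. A node of $\mathrm{in}(U)\cup\mathrm{in}(U')$ lies in such cliques on both sides, so this disjoint union is contained in a bag at that edge. Hence $\lambda(U\cap X)\le w+1$. Restricting the tree to the leaves in $X$, suppressing nodes of degree two, and rooting it gives the decomposition.

(b) Proceed likewise with a tree decomposition of the skeleton, attaching each observed node to a bag that contains it. A bag $C$ at a tree edge meets every path between the two groups of observed nodes. Thus $(C,C)$ t-separates them.

(c) Order a faithful inverse topologically, with $X$ first. Each latent $v$ must be d-separated in $\mathcal G$ from its other predecessors by its parents in the inverse. In the grid example every latent is an ancestor of $X$, so this is separation in the whole moral graph (Lauritzen et al., 1990). The parents of $v$ therefore include every predecessor joined to $v$ by a path whose interior consists of later nodes. These are the neighbours of $v$ when the nodes are eliminated in reverse order. Since $\mathcal M$ contains a grid of treewidth $m$, some node has at least $m$ latent parents. ∎

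## B Proofs of correctness

### B.1 Proof of Theorem 1

For fixed $\mathbf x$, define a measure on the configurations $\xi=(c,u)$ of $U$ by
$$\gamma_U(\xi)=\nu(u)\chi_U(\xi).$$
A configuration of $V$ is just a collection of seeds, and it has $\chi_V=1$ exactly when those seeds generate $\mathbf x$. Thus $|\gamma_V|=p(\mathbf x)$, and $\gamma_V/p(\mathbf x)$ is the posterior of the seeds.

We use the standard martingale decomposition of a particle estimate (Del Moral, 2004). Trek separation lets us bound each increment by a product of likelihoods of disjoint sets of mechanisms. The next identity sums such products over the data.

**Lemma 3.** If $Y_1,\dots,Y_j\subseteq V$ are pairwise disjoint, then
$$\sum_{\mathbf x\in[d]^X}\prod_i|\gamma_{Y_i}|=d^{\,\sum_i|\mathrm{in}(Y_i)|+|X\setminus\bigcup_iY_i|}.$$

*Proof.* Fix a configuration of each $Y_i$, and count the $\mathbf x$ for which every $\chi_{Y_i}$ equals one. Choose the coordinates of $\mathbf x$ in topological order. A coordinate outside $\bigcup_iY_i$ is free. A coordinate in $Y_i$ must equal an output determined by the configuration and the earlier coordinates. The count is thus $d^{|X\setminus\bigcup_iY_i|}$. Now sum over the input values and average over the seeds. ∎

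**Step 1: unbiasedness.** Let $\mathcal S$ be a set of tree nodes, none an ancestor of another, with $U_r\subseteq U$ for all $r\in\mathcal S$. Define
$$\gamma_U^{\mathcal S}(\xi)=\chi_U(\xi)\;\nu\big(u_{U\setminus\bigcup_{r\in\mathcal S}U_r}\big)\prod_{r\in\mathcal S}\hat\gamma_r(\xi|U_r).$$
A trial at $t$ accepts a given $\xi$ exactly when $\chi_{U_t}(\xi)=1$ and it draws the restrictions $\xi|U_r$, the remaining seeds of $\xi$, and the inputs of $\xi$. This has probability $\gamma_{U_t}^{\mathrm{ch}(t)}(\xi)/\omega_t$. Hence
$$\mathbb E[\hat\gamma_t\mid\text{earlier steps}]=\gamma_{U_t}^{\mathrm{ch}(t)}. \tag{2}$$
If $\omega_t=0$, both sides vanish.

Measures built on disjoint subtrees are independent, and $\chi_U(\xi)=1$ implies $\chi_{U_r}(\xi|U_r)=1$. Induction on the tree therefore gives $\mathbb E\hat\gamma_t=\gamma_{U_t}$, and then
$$\mathbb E\,\gamma_U^{\mathcal S}=\gamma_U. \tag{3}$$

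**Step 2: the martingale.** After $j$ tree nodes have been processed, let $\mathcal S_j$ be the set of processed nodes with no processed parent, and put $\Phi_j=|\gamma_V^{\mathcal S_j}|$. Then $\Phi_0=p(\mathbf x)$, the last term is $\hat p(\mathbf x)$, and $\mathbb E\Phi_j=p(\mathbf x)$ for all $j$.

Suppose that step $j$ processes $t$. Put $\mathcal O=\mathcal S_j\setminus\{t\}$ and $F=V\setminus\bigcup_{r\in\mathcal S_j}U_r$. For a configuration $\xi$ of $U_t$, define
$$\varphi(\xi)=\sum_{u:\;u|U_t=\xi}\chi_V(u)\,\nu(u_F)\prod_{r\in\mathcal O}\hat\gamma_r(u|U_r),$$
where $u$ ranges over configurations of $V$. This function is determined by the earlier steps. Since $\mathcal S_{j-1}=\mathcal O\cup\mathrm{ch}(t)$,
$$\Phi_j=\sum_\xi\hat\gamma_t(\xi)\varphi(\xi),\qquad\Phi_{j-1}=\sum_\xi\gamma_{U_t}^{\mathrm{ch}(t)}(\xi)\varphi(\xi). \tag{4}$$

**Step 3: bounding the effect of one particle.** By Lemma 1, $U_r\subseteq U'_t$ for all $r\in\mathcal O$. We claim that, for every $\xi$,
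$$\varphi(\xi)\le\psi_t:=\big|\gamma_{U'_t}^{\mathcal O}\big|. \tag{5}$$
In the sum defining $\varphi(\xi)$, the seeds of $U_t$ are fixed. Each $u$ in the sum is therefore determined by $\xi'=u|U'_t$ together with its seeds $u''$ outside $U_t\cup U'_t$. Because $\chi_V(u)\le\chi_{U'_t}(\xi')$, its term is at most $\gamma^{\mathcal O}_{U'_t}(\xi')\,\nu(u'')$. Summing over all pairs $(\xi',u'')$ proves (5).

By (2), (4) and (5), conditionally on the earlier steps, $\Phi_j$ is an average of $M$ independent variables in $[0,\omega_t\psi_t]$ with mean $\Phi_{j-1}$. Its conditional variance is at most $\omega_t\psi_t\Phi_{j-1}/M$. We apply Cauchy–Schwarz over both $\mathbf x$ and the algorithm's randomness, using $\sum_{\mathbf x}\mathbb E\Phi_{j-1}=1$:
$$\sum_{\mathbf x}\mathbb E|\Phi_j-\Phi_{j-1}|\le\sum_{\mathbf x}\mathbb E\sqrt{\frac{\omega_t\psi_t\Phi_{j-1}}M}\le\Big(\frac1M\sum_{\mathbf x}\mathbb E[\omega_t\psi_t]\Big)^{1/2}. \tag{6}$$

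**Step 4: summing over the data.** Independence of disjoint subtrees and (3) give
$$\mathbb E[\omega_t\psi_t]=d^{|\mathrm{in}(U_t)|}\,|\gamma_{U'_t}|\prod_{r\in\mathrm{ch}(t)}|\gamma_{U_r}|.$$
The sets $U'_t$ and $U_r$, $r\in\mathrm{ch}(t)$, are pairwise disjoint, so Lemma 3 applies. If $t$ has children $r_1,r_2$, then $X$ is the union of $X\setminus A_t$, $A_{r_1}$ and $A_{r_2}$. The sum over $\mathbf x$ is then a power of $d$ with exponent at most
$$\big[\,|\mathrm{in}(U_t)|+h(U'_t,X\setminus A_t)\,\big]+h(U_{r_1},A_{r_1})+h(U_{r_2},A_{r_2})\le3k.$$
If $t$ is a leaf, the exponent is at most the bracket plus one, which is at most $k+1\le3k$. Thus (6) is at most $\varepsilon/n$. The tree has fewer than $2n$ nodes, which proves (1).

**Step 5: the law of the output.** Let $\hat\pi$ be the probability measure from which the final seeds are drawn, so that $\hat\gamma_{\rm root}=\hat p(\mathbf x)\hat\pi$. The seeds have law $\mathbb E\hat\pi$, while $\gamma_V=\mathbb E[\hat p(\mathbf x)\hat\pi]$. Hence
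$$\big\|p(\mathbf x)\,\mathbb E\hat\pi-\gamma_V\big\|_1\le\mathbb E\,|p(\mathbf x)-\hat p(\mathbf x)|.$$
Sum over $\mathbf x$ and divide by two. Since $\mathbf z$ is a function of $\mathbf x$ and the seeds, the error is at most $\varepsilon$.

There are fewer than $2nM$ trials, each evaluating at most $n$ mechanisms, and the weights are rationals of polynomial length. As a circuit, the draws from a list of particles are made in one batch using sorting networks, with polylogarithmic overhead. Uniform choices can be made from polynomially many fair bits with exponentially small error. Since $\hat p\le d^{2n^2}$, the slack in "fewer than $2n$" absorbs that error. ∎

### B.2 Proof of Theorem 2

List the latents $z_1,z_2,\dots$ in topological order, and regard $z_1,\dots,z_i$ as observed along with $X$. These new observed nodes have no latent parents, so they lie on no trek. Every remaining trek was already a trek of $\mathcal G$. The trek-width is therefore still at most $k$.

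Apply Theorem 1 to this structure with accuracy $\eta$. By averaging, we can fix the random bits so that a deterministic circuit $\hat p_i\geq 0$ satisfies
$$\sum_{\mathbf x,z_{\le i}}|\hat p_i(\mathbf x,z_{\le i})-p(\mathbf x,z_{\le i})|\le2\eta.$$
Evaluate it at all $d$ values of $z_i$ and normalize, using the uniform law if all values vanish. Mix the result with the uniform law, giving the latter weight $\eta$. This defines $q_i$.

For nonnegative vectors $a,b$, the total variation distance between their normalizations is at most $\|a-b\|_1/\|a\|_1$. Hence
$$\mathbb E_p\,\mathrm{TV}\big(q_i(\cdot\mid\mathbf x,z_{<i}),\,p(\cdot\mid\mathbf x,z_{<i})\big)\le3\eta.$$
Comparing consecutive members of the sequence of laws $p(\mathbf x,z_{\le i})\prod_{j>i}q_j$ shows that $q$ has error at most $3n\eta$.

If probability measures satisfy $P\le\kappa Q$, then
$$\mathrm{KL}(P\|Q)\le\sum_{P>Q}\Big[(P-Q)\ln\frac PQ+Q\ln\frac PQ\Big]\le(1+\ln\kappa)\,\mathrm{TV}(P,Q).$$
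Applied to each factor, where $q_i\ge\eta/d$, this gives $\Delta_{\rm IC}\le3n\eta\,(1+\ln(d/\eta))$. Applied to the joint laws, it gives $\Delta_{\rm ELBO}\le3n\eta\,(1+\ln(1/p_{\min}))$. An inverse-polynomial choice of $\eta$ proves both claims. ∎

## C Proof of the lower bounds

We show that a sequence of treks can carry a hidden bit between two observed nodes. A well-linked set supplies enough such sequences to compute $He$ while revealing nothing else about $e$.

Throughout, $W$ is a well-linked set of even size $w\in\{k-2,k-1\}$. It exists by Lemma 2.

### C.1 Routes

Define a directed graph $\mathcal D$ with two vertices $v^\uparrow,v^\downarrow$ for each $v\in V$, and the following edges:

- $v^\uparrow\to u^\uparrow$ and $u^\downarrow\to v^\downarrow$, for each edge $u\to v$ of $\mathcal G$ with $u$ latent;
- $v^\uparrow\to v^\downarrow$, for each latent $v$;
- $a^\downarrow\to a^\uparrow$, for each observed $a$.

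Without the last type of edge, this is essentially the auxiliary graph of Sullivant et al. (2010).

For $a,b\in X$, a *route* from $a$ to $b$ is a simple path in $\mathcal D$ from $a^\uparrow$ to $b^\downarrow$. It consists of one or more treks, each starting where the previous one ends, and it visits each node of $\mathcal G$ at most twice. Reversing a route and exchanging $\uparrow$ with $\downarrow$ gives its *mirror*, a route from $b$ to $a$. Routes from $a$ to $b$ and from $b$ to $c$ can be concatenated and shortened to a route from $a$ to $c$.

The *load* of a family of routes is the largest total number of visits to one node of $\mathcal G$.

**Lemma 4.** Let $W_1,W_2$ partition $W$. Any set $S$ of vertices of $\mathcal D$ that meets all routes from $W_1$ to $W_2$ has $|S|\ge\min(|W_1|,|W_2|)$.

*Proof.* Let $A$ consist of $W_1$ and the ends of all routes from $W_1$ that avoid $S$. Then $A\cap W=W_1$. A trek from $A$ to $b\notin A$ that avoided $S$ would give such a route to $b$. So every trek from $A$ to $X\setminus A$ meets $S$. The $\uparrow$ and $\downarrow$ vertices of $S$ thus form a t-separating pair, and $|S|\ge\lambda(A)\ge\min(|W_1|,|W_2|)$. ∎

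In particular, any two distinct nodes of $W$ are joined by a route. To see this, apply the lemma with $S=\emptyset$ and with $W_1$ consisting of one node and all members of $W$ that it reaches.

### C.2 Embedding a decoding problem

We describe the computation of $He$ as a protocol. Split the rows and columns of $H$ into as few blocks of size at most $\beta$ as possible. There is one party for each column block $J$, each row block $I$, and each nonzero submatrix $H_{IJ}$.

Party $J$ draws $e_J$, which is passed in turn through the parties of its column. Along row $I$, each party adds $H_{IJ}e_J$ to a running sum and passes it on. Party $I$ receives the total.

We treat each transmitted bit as a separate *message*. The protocol has the following properties.

- Each party sends at most $2\beta$ messages and receives at most $2\beta$.
- Each message $\mu$ is a linear function $\ell_\mu$ of the sender's part of $e$ and the messages it has already received.
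- Every coordinate of $e$ is a message sent by a column party.
- The coordinates of $He$ are the messages received by the row parties.

**Lemma 5.** Suppose that the parties are placed at observed nodes, and that each message is given a route from its sender's node to its receiver's node, with load at most $B$. Then there is a $2^B$-state model on $\mathcal G$, with $s=\mathrm{poly}(n,B)$, such that an inference network of size $S$ and error $\varepsilon$ yields a circuit of size $S+\mathrm{poly}(n,B)$ mapping $He$ to an $e'$ with $\mathrm{TV}((He,e'),(He,e))\le\varepsilon$.

*Proof.* Suppose the route of $\mu$ has $j$ treks. Give them independent uniform bits $r^\mu_1,\dots,r^\mu_j$. Each bit is drawn and stored at the top of its trek, and copied by the latent nodes along both legs. The mechanisms at both ends of the trek can then read it from a parent. Each $e_J$ is drawn from the seed of the node hosting party $J$.

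Write $\tilde m_\mu=r^\mu_j$ for the bit that the receiver can read. The observed node at the start of the $i$th trek includes in its value the bit $\zeta^\mu_i$, where
$$\zeta^\mu_1=r^\mu_1+\ell_\mu(e,\tilde m),\qquad\zeta^\mu_i=r^\mu_i+r^\mu_{i-1}\quad(1<i\le j).$$
Here $\ell_\mu$ is evaluated with $\tilde m_{\mu'}$ in place of each earlier message $\mu'$. A node hosting a row party also includes $\tilde m_\mu$ for each message that party receives. Every bit in a node's value is charged to a different visit, so $B$ bits suffice. Unused bits are zero.

Order the messages as in the protocol, and the treks of each message along its route. For fixed $e$, the map $r\mapsto\zeta$ is affine and triangular with unit diagonal, hence bijective. So $\zeta$ is uniform and independent of $e$.

Summing along a route gives
$$\tilde m_\mu=\ell_\mu(e,\tilde m)+\sum_i\zeta^\mu_i.$$
By induction, $\tilde m_\mu$ is the true value of $\mu$ plus a fixed linear function of $\zeta$. Up to padding and the order of bits, the observations are therefore
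$$\mathbf x=(\zeta,\;He+L\zeta)$$
for a fixed matrix $L$. Furthermore, $e$ is a function of $(\mathbf x,\mathbf z)$. If a column party sends a coordinate of $e$ as $\mu$, that coordinate equals $\zeta^\mu_1+r^\mu_1$, and $r^\mu_1$ is stored at a latent node.

Given $He$, draw a uniform $\zeta$ and form $\mathbf x$, which has law $p(\mathbf x)$. Run the inference network to get $\mathbf z'$, and read $e'$ from $(\mathbf x,\mathbf z')$ by the rule above. The pairs $(He,e')$ and $(He,e)$ are distributed as the images of $(\mathbf x,\mathbf z')$ and $(\mathbf x,\mathbf z)$ under a single map. Their distance is thus at most $\varepsilon$. ∎

### C.3 Routing with a large alphabet

The next lemma adapts the argument for vertex separators of Feige et al. (2008) to $\mathcal D$. Although $\mathcal D$ is directed, mirroring makes the distances between observed nodes symmetric.

**Lemma 6.** There are probability distributions on the routes from $a$ to $b$, for distinct $a,b\in W$, such that when one route is drawn for every ordered pair, each node receives $O(w\log w)$ visits in expectation.

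*Proof.* Let $\ell:V\to\mathbb R_{\ge0}$ have sum one, and give both copies of $v$ length $\ell(v)$. Let $\mathrm{dist}(a,b)$ be the least length of a route from $a$ to $b$, with $\mathrm{dist}(a,a)=0$. By the minimax theorem, it suffices to prove $\sum_{a,b\in W}\mathrm{dist}(a,b)=O(w\log w)$ for every such $\ell$. Mirroring and concatenation show that $\mathrm{dist}$ is a pseudometric on $W$.

Let $g:W\to\mathbb R$ be 1-Lipschitz. For a vertex $\sigma$ of $\mathcal D$, let $\pi(\sigma)$ be the least value of $g(a)$ plus the length of a path from $a^\uparrow$ to $\sigma$, over $a\in W$, or $\infty$ if there is no such path. Put
$$S_\theta=\{\sigma:\pi(\sigma)-\ell(\sigma)\le\theta<\pi(\sigma)\},\qquad\text{so that}\qquad\int|S_\theta|\,d\theta\le2.$$

Consider a route from $a$ to $b$ with $g(a)\le\theta<g(b)$. At its start, $\pi(a^\uparrow)-\ell(a)\le\theta$. At its end, $\pi(b^\downarrow)\ge g(b)>\theta$, because $g$ is 1-Lipschitz. Along an edge into $\sigma$, the function $\pi$ rises by at most $\ell(\sigma)$. The first vertex of the route with $\pi>\theta$ therefore lies in $S_\theta$.

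By Lemma 4, $|S_\theta|\ge\min(|\{g\le\theta\}|,|\{g>\theta\}|)$. Hence
$$\sum_{a,b\in W}|g(a)-g(b)|=2\int|\{g\le\theta\}|\,|\{g>\theta\}|\,d\theta\le2w\int|S_\theta|\,d\theta\le4w.$$
Every pseudometric on $w$ points admits a random 1-Lipschitz function $g$ with $\mathbb E|g(a)-g(b)|\ge\mathrm{dist}(a,b)/O(\log w)$ for all $a,b$ (Bourgain, 1985; Linial et al., 1995). Taking expectations completes the proof. ∎

**Lemma 7.** A protocol with $P$ parties and block size $\beta$ can be placed and routed with load $O(\beta\lceil P/w\rceil\log w+\log n)$.

*Proof.* Spread the parties evenly over $W$. Each node then sends at most $m=2\beta\lceil P/w\rceil$ messages and receives at most $m$. As in Valiant and Brebner (1981), send each message from $a$ to $b$ through an independent uniform $c\in W\setminus\{a,b\}$. Draw the two parts from the distributions of Lemma 6, and shorten their concatenation to a route.

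Each ordered pair is used at most $2m/(w-2)$ times in expectation. So each node expects $O(m\log w)$ visits. The messages contribute independently, and each contributes at most two visits. A Chernoff bound and a union bound over the $n$ nodes give an outcome with load $O(m\log w+\log n)$. ∎

### C.4 Routing with a fixed alphabet

We use three published results.

- **Cut-matching game** (Khandekar et al., 2009). Suppose that each bisection of a set of even size $w$ is assigned a perfect matching across it. Then some $R=O(\log^2w)$ of these matchings, with repetition allowed, form a multigraph of edge expansion $\Omega(1)$.
- **Routing in expanders** (Leighton and Rao, 1999). In such a multigraph there are distributions on the paths between each pair of vertices such that, for a uniformly random pair, each edge is used with probability $O(\log w/w)$.
- **Clique subdivisions** (Bollobás and Thomason, 1998). For an absolute constant $C_1$, every simple graph of average degree at least $C_1P^2$ contains a subdivision of the complete graph $K_P$.

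The division into a dense and a sparse case below follows Reed and Wood (2012).

**Lemma 8.** For large $w$, a protocol with block size one and $P\le w^{1/5}$ parties can be placed and routed with load at most $32$.

*Proof.* Say that two routes *touch* if they visit a common node of $\mathcal G$. A route and its mirror form a closed walk in $\mathcal D$ through both copies of every node that the route visits. This gives the following fact.

(∗) If consecutive members of a sequence of routes touch, then any two observed nodes on them, equal or not, are joined by a route that visits only nodes of the sequence.

By Lemma 4 and Menger's theorem, each bisection of $W$ is perfectly matched by $w/2$ routes that are vertex-disjoint in $\mathcal D$. The cut-matching game gives an expander $\mathcal E$ on $W$ whose edges are the routes of $R$ such matchings. For $i\le j\le R$, let $\mathcal J_{ij}$ be the graph on the routes of matchings $i$ and $j$ in which touching routes are adjacent. It has at most $w$ vertices, and each node of $\mathcal G$ lies on at most four of these routes. Recall that each party is involved in at most four messages.

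*Dense case.* Suppose some $\mathcal J_{ij}$ has average degree at least $C_1P^2$, and take a subdivision of $K_P$ in it. Assign the parties to the branch vertices, and place each party at the start of the corresponding route. Route each message by applying (∗) to the subdivided edge between its two parties. Each vertex of $\mathcal J_{ij}$ serves at most four messages. So each node of $\mathcal G$ is visited by at most $16$ messages, and the load is at most $32$.

*Sparse case.* Otherwise, $\mathcal E$ has $O(R^2P^2w)$ ordered pairs of touching edges, including pairs of equal edges. Place the parties independently and uniformly in $W$. Given the placement, draw a Leighton–Rao path in $\mathcal E$ independently for each message.

Two messages with no common party receive independent paths. These contain a touching pair of edges with probability
$$O(R^2P^2w)\cdot O(\log^2w/w^2).$$
There are $O(P^2)$ pairs of messages, so the probability that any such pair touches is $O(P^4\log^6w/w)=o(1)$. The probability that two parties share a node is at most $P^2/w=o(1)$.

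Fix an outcome in which neither event occurs, and turn each path into a route by (∗). The messages that visit a given node pairwise share a party, so there are at most seven of them. The load is at most $14$. ∎

### C.5 Proof of Theorem 3

We first choose the code length $N$ so that the protocol can be routed with load at most $\log_2d$. Let $c'>0$ be a small constant.

For (a) under Hypothesis SD, take $\beta=1$, so that $P=O(N)$. Lemma 7 gives load $O(N\log k/k+\log n)$. For $d\ge n^C$ with $C$ large, we may take
$$N=\lfloor c'k\log d/\log k\rfloor.$$
Under Hypothesis D, take $\beta=\lceil N/\sqrt k\rceil$, so that $P=O(k)$. The load is $O(N\log k/\sqrt k+\log n)$, and we may take
$$N=\lfloor c'\sqrt k\log d/\log k\rfloor.$$

For (b), take $\beta=1$ and use Lemma 8. Under Hypothesis SD we have $P=O(N)$, which allows $N=\lfloor c'k^{1/5}\rfloor$. Under Hypothesis D we have $P\le3N^2$, which allows $N=\lfloor c'k^{1/10}\rfloor$. In all four cases, $N$ is large enough for the hypothesis to apply once $k\ge k_0$.

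Let $p$ be the model of Lemma 5 with $B=\log_2d$. Form $p'$ by replacing each mechanism's output, independently, by a uniform value with a probability $2^{-j}\in[1/(48n),1/(24n)]$. Then $p'$ has the stated size and positivity, and $\mathrm{TV}(p,p')\le1/24$. By the triangle inequality, a network with error at most $1/4$ for $p'$ has error at most $1/4+2/24=1/3$ for $p$.

If that network has size $S$, Lemma 5 and the hypothesis give
$$S+\mathrm{poly}(n,\log d)>2^{\delta N}.$$
Counting inputs and outputs gives $S\ge n\log_2d$, so the left side is at most $S^{O(1)}$. Hence $S\ge2^{\Omega(N)}$, and the four choices of $N$ give the four bounds. ∎
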